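\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage{stmaryrd}
\usepackage{booktabs}
\usepackage[inline]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\defEq}{\stackrel{.}{=}}
\newcommand{\ind}[1]{\llbracket #1 \rrbracket}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XCal}{\mathscr{X}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\BER}{\mathrm{BER}}

\newtheorem{theorem}{Theorem}

\title{Consistency of Logit Adjustment via One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When some labels are much rarer than others, classifiers are commonly judged by their \emph{balanced error}, and trained with a reweighted or \emph{logit adjusted} softmax cross-entropy.
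A theorem of Menon et al.\ justifies this practice by showing that a family of such losses is Fisher consistent.
The known argument finds the optimal scores for the loss, finds the optimal classifier for the balanced error, and checks that they agree.
We give a proof that computes neither.
It rests on one identity: the balanced error of \emph{any} classifier can be read off from the derivative of the risk in the direction of that classifier.
The proof uses only elementary calculus, and also covers distributions for which the risk has no minimiser.
A finite-step variant gives a regret bound whose coefficient is optimal up to a factor of four.
\end{abstract}

\section{Introduction}

On data with a \emph{long-tailed} label distribution, a classifier can be accurate overall while failing on most labels.
One therefore measures the \emph{balanced error}, in which all labels count equally.
Two popular ways to target this measure are to weight the softmax cross-entropy by inverse class frequencies~\citep{Xie:1989}, and to shift the logits by log class frequencies~\citep{Ren:2020,Menon:2021}.
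The main theorem of~\citet[Theorem 1]{Menon:2021} places both in a single family, and shows that each member is \emph{Fisher consistent}: minimising its risk also minimises the balanced error.

Their proof is short, but it starts from the solutions of two optimisation problems, one for the cross-entropy and one for the balanced error.
Further, the first solution is infinite whenever a label has conditional probability zero, as happens in every separable problem.
Later analyses that handle this case add a Pinsker-type inequality~\citep{Cortes:2025}.

In this paper, we show that neither problem needs to be solved.
We take an arbitrary classifier, slightly raise the score of whichever label it predicts, and differentiate the risk.
The theorem follows by inspecting the result.
Specifically,
\begin{enumerate*}[label=(\roman*)]
    \item we prove the theorem for the entire family from this one identity (\S\ref{sec:view}, Appendix~\ref{app:proofs});
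    \item we cover ties, vanishing probabilities and approximate minimisers with no case analysis, while dropping the ingredients of earlier proofs (Table~\ref{tbl:summary}); and
    \item as a by-product, we sharpen the known regret bounds over all measurable scorers (\S\ref{sec:discussion}).
\end{enumerate*}

\begin{table}[!t]
    \centering
    \small
    \renewcommand{\arraystretch}{1.25}
    \begin{tabular}{@{}lllll@{}}
        \toprule
        \textbf{Proof} & \textbf{Main tool} & \textbf{Conditions} & \textbf{Needs Bayes} & \textbf{Covers near-} \\[-3pt]
        & & \textbf{on $x$?} & \textbf{classifier?} & \textbf{minimisers?} \\
        \midrule
        \citet{Menon:2021} & Optimal softmax scores & Yes & Yes & No \\
        \citet{Cortes:2025} & Pinsker-type inequality & Yes & Yes & Yes \\
        \midrule
        This paper & Derivative of the risk & No & No & Yes \\
        \bottomrule
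    \end{tabular}
    \caption{Ingredients of consistency proofs.
    The second row concerns the logit adjusted loss; the other two concern the whole family~\eqref{eqn:family}.}
    \label{tbl:summary}
\end{table}

\section{Problem setup and related work}
\label{sec:background}

Let $\Pr$ be any distribution on $\XCal \times [L]$, where $\XCal$ is a measurable space and $[L] \defEq \{1, \ldots, L\}$ with $L \geq 2$.
The class priors are $\pi_y \defEq \Pr(y) > 0$, and all expectations are over $(x, y) \sim \Pr$.
A \emph{classifier} is a measurable map $g \colon \XCal \to [L]$.
Writing $\ind{\cdot}$ for an indicator, its balanced error is
\begin{equation}
    \label{eqn:ber}
    \BER(g) \defEq \frac{1}{L} \sum_{y \in [L]} \Pr_{x \mid y}\big( g(x) \neq y \big)
    = 1 - \frac{1}{L} \, \E\left[ \frac{\ind{g(x) = y}}{\pi_y} \right].
\end{equation}
A \emph{scorer} is a measurable map $f \colon \XCal \to \Real^L$.
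It induces a classifier $h_f(x) \in \operatorname{argmax}_{k} f_k(x)$, where ties are broken in any measurable way.\footnote{Some tie-breaking is necessary: if all tied labels counted as correct, the zero scorer would never err.}

The \emph{pairwise margin loss} of~\citet{Menon:2021} on a score vector $v \in \Real^L$ is
\begin{equation}
    \label{eqn:loss}
    \ell(y, v) = \alpha_y \cdot \log\Big[ 1 + \sum\nolimits_{y' \neq y} e^{\Delta_{yy'}} \cdot e^{v_{y'} - v_y} \Big].
\end{equation}
Their theorem concerns the weights and margins
\begin{equation}
    \label{eqn:family}
    \alpha_y = \delta_y / \pi_y, \qquad \Delta_{yy'} = \log( \delta_{y'} / \delta_y ), \qquad \text{for arbitrary } \delta \in (0, \infty)^L.
\end{equation}
The \emph{risk} of a scorer is $R(f) \defEq \E[ \ell(y, f(x)) ] \in [0, \infty]$.
We write $R^*$ and $\BER^*$ for the infima over all scorers and all classifiers.
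The zero scorer shows that $R^* < \infty$.

Existing analyses of these losses are of two kinds.

\textbf{Matching the optimal solutions}.
\citet{Menon:2021} absorb the margins into the logits, and the weights into a change of class priors.
The known form of the cross-entropy minimiser then gives $e^{f^*_y(x)} \propto \Pr(y \mid x) / \pi_y$.
They compare this with the Bayes classifier for the balanced error, taken from~\citet{Menon:2013,Collell:2016}.
\citet[Appendix E]{Zhang:2024} take the same route for weighted errors.
\citet{Narasimhan:2021} extend the result to general gain matrices, again starting from the Bayes classifier.

\textbf{Comparing conditional regrets}.
The theory of classification calibration~\citep{Zhang:2004,Bartlett:2006} bounds the excess error by the excess loss at each $x$, and then integrates.
\citet{Mao:2023} obtain tight bounds of this type for the cross-entropy, using auxiliary scorers that preserve the softmax normaliser.
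\citet{Cortes:2025} treat the balanced error, for losses that include the cases $\delta_y = \pi_y$ and $\delta_y = 1$ of~\eqref{eqn:family}.

\textbf{What existing proofs require}.
The shortest complete argument we know of skips the change of priors, and has four steps:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt,leftmargin=22pt]
    \item condition on $x$, and justify exchanging minimisation and integration;
    \item minimise the conditional risk, e.g., by Gibbs' inequality and its equality case;
    \item derive the Bayes classifier for the balanced error, and match it to the result of (ii);
    \item to cover risks with no minimiser, strengthen (ii) by Pinsker's inequality or a calibration theorem.
\end{enumerate}

\section{Consistency of logit adjustment: a variational view}
\label{sec:view}

To prove consistency, we must compare $h_f$ with every competing classifier $g$.
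What does optimality of $f$ say about $g$?
We can find out by moving $f$ towards $g$.
Let $\mathbf{e}_k$ be the $k$th standard basis vector, and put
\begin{equation}
    \label{eqn:phi}
    \phi_g(t) \defEq \E\Big[ \ell\big( y, \, f(x) + t \cdot \mathbf{e}_{g(x)} / \delta_{g(x)} \big) \Big],
    \qquad
    Z(v) \defEq \sum\nolimits_{k} \delta_k e^{v_k}.
\end{equation}
Dividing the step by $\delta_{g(x)}$ cancels the factor $\delta$ in the weight, and also the one in the normaliser $Z$.
As a result, differentiation gives
\begin{equation}
    \label{eqn:key}
    \boxed{\;
    \phi_g'(0) = \E\left[ \frac{\alpha_y}{Z(f(x))} \cdot e^{f_{g(x)}(x)} \right] - L \cdot \big( 1 - \BER(g) \big).
    \;}
\end{equation}
If $f$ minimises the risk, the left side is zero for every $g$.
The balanced accuracy of \emph{any} classifier is then a positively weighted integral of the exponentiated scores of its predictions, with weights that do not depend on the classifier.
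Predicting the highest score is therefore optimal.

\section{The consistency theorem}

We now state the result formally, and relate the argument to earlier ones.

\subsection{Exact and approximate minimisers}

\begin{theorem}[{cf.~\citealp[Theorem 1]{Menon:2021}}]
\label{thm:main}
Let $\delta \in (0, \infty)^L$, and let $\ell$ be given by~\eqref{eqn:loss} and~\eqref{eqn:family}.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt,topsep=2pt]
    \item If $R(f) = R^*$, then $\BER(h_f) = \BER^*$.
    \item If $R(f^{(n)}) \to R^*$, then $\BER(h_{f^{(n)}}) \to \BER^*$.
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:proofs}.
Part (a) is Fisher consistency as defined by~\citet{Menon:2021}.
Part (b) is the stronger form that remains informative when $R^*$ is not attained; it holds because the derivative in~\eqref{eqn:key} must be small when the risk is nearly minimal.
Taking $\delta_y = \pi_y$ gives the logit adjusted loss, and taking $\delta_y = 1$ gives inverse frequency weighting.

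\subsection{Comparison to existing proof techniques}

The one calculation behind~\eqref{eqn:key} is the gradient of the softmax cross-entropy, with which one could also begin step (ii) of~\S\ref{sec:background}.
The saving comes from evaluating this gradient at the label $g(x)$ and averaging, which produces $\BER(g)$ directly.
We never condition on $x$, so step (i) disappears.
We never solve for the scores, so the rest of step (ii) disappears.
Since $g$ is arbitrary, step (iii) disappears: we need not even know that a Bayes classifier exists.
Step (iv) is replaced by a second order Taylor bound in one variable.

The argument has precedents in other settings.
The condition $\phi_g'(0) = 0$ is a weighted form of the classic moment matching equations for log-linear models~\citep{Berger:1996}, with the competitor $g$ supplying the feature.
\citet{Blasiok:2023} derive probability calibration from optimality under simple updates.
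The principle that a model's preferred decision is optimal once the model correctly evaluates each candidate underlies \emph{loss outcome indistinguishability}~\citep{Gopalan:2023}.
Our contribution is to observe that the direction in~\eqref{eqn:phi} turns these ideas into a complete proof for the family~\eqref{eqn:family}.

\subsection{Discussion and extensions}
\label{sec:discussion}

The proof uses the equality $\pi_y = \Pr(y)$ only through~\eqref{eqn:ber}.
For any other positive vector $\pi$, such as estimated priors or inverse costs, it shows consistency for the weighted accuracy $\E[ \ind{g(x) = y} / \pi_y ]$.
Applying this with $\XCal$ a single point gives classification calibration in its pointwise form.

The proof of part (b) also yields a square root regret bound, with a crude constant.
One does better by taking a finite step, which moves softmax mass from the label $h_f(x)$ to the label $g(x)$.
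This step is adapted from the auxiliary scorers of~\citet{Mao:2023}.
The following result, proved in Appendix~\ref{app:regret}, is not needed for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:regret}
In the setting of Theorem~\ref{thm:main}, let $\delta_{\min} \defEq \min_k \delta_k$.
Every scorer $f$ satisfies
\[ R(f) - R^* \geq \frac{L \, \delta_{\min}}{2} \cdot \big( \BER(h_f) - \BER^* \big)^2. \]
For each $L$, $\pi$ and $\delta$, no coefficient larger than $2 L \, \delta_{\min}$ is valid for all distributions with priors $\pi$.
\end{theorem}

For comparison, write $\rho = R(f) - R^*$ and $\pi_{\min} = \min_k \pi_k$.
Over all measurable scorers, \citet{Cortes:2025} bound $L \cdot (\BER(h_f) - \BER^*)$ by $\sqrt{2\rho} / \pi_{\min}$ when $\delta_y = \pi_y$, and by $\sqrt{2\rho / \pi_{\min}}$ when $\delta_y = 1$.
Theorem~\ref{thm:regret} multiplies each bound by $\sqrt{L \pi_{\min}} \leq 1$, which is small on long-tailed data.
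Their results also apply to restricted hypothesis classes and to generalised cross-entropies, which we do not consider.

\appendix

\section{Proof of the consistency theorem}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eqn:family}, the loss is $\ell(y, v) = \alpha_y \cdot ( \log Z(v) - v_y - \log \delta_y )$, and so
\[ \frac{1}{\delta_k} \cdot \frac{\partial \ell(y, v)}{\partial v_k} = \frac{\alpha_y}{Z(v)} \cdot e^{v_k} - \frac{\ind{k = y}}{\pi_y}. \]
This is bounded, since $e^{v_k} / Z(v) \leq 1 / \delta_k$.
Thus, whenever $R(f) < \infty$, we may differentiate~\eqref{eqn:phi} under the expectation; by~\eqref{eqn:ber}, the result is~\eqref{eqn:key}.
The integrand in~\eqref{eqn:key} is largest when $g = h_f$.
Hence, for every classifier $g$,
\begin{equation}
    \label{eqn:compare}
    L \cdot \big( \BER(h_f) - \BER(g) \big) \leq \phi_{h_f}'(0) - \phi_g'(0).
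\end{equation}

(a) If $f$ minimises $R$, both derivatives in~\eqref{eqn:compare} vanish.

(b) With $q = \delta_k e^{v_k} / Z(v) \in (0, 1)$, we have $\partial^2 \ell / \partial v_k^2 = \alpha_y \, q (1 - q) \in [0, \alpha_y]$.
Thus $\phi_g'' \leq M \defEq \max_{y, k} \alpha_y / \delta_k^2$ for every $g$.
Taylor's theorem at $t = -\phi_g'(0) / M$ gives
\[ R^* \leq \phi_g(t) \leq R(f) - \phi_g'(0)^2 / (2M). \]
The right side of~\eqref{eqn:compare} is therefore at most $2 \sqrt{2M \, (R(f) - R^*)}$, which does not depend on $g$ and tends to zero along $f^{(n)}$.
\end{proof}

\section{On the regret of pairwise margin losses}
\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We may assume $R(f) < \infty$.
Write $h = h_f$ and $m = \delta_{\min}$, and take any classifier $g$ with $\epsilon \defEq \BER(h) - \BER(g) > 0$.
It suffices to show $R(f) - R^* \geq L m \epsilon^2 / 2$.
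For $0 < r < \epsilon \leq 1$, and suppressing the argument $x$, define
\[ s_k \defEq \ind{g = k} - \ind{h = k}, \qquad \tilde{f}_k \defEq f_k + \log( 1 + r m s_k / \delta_k ). \]
The normaliser does not grow, since $Z(\tilde{f}) = Z(f) + r m \, ( e^{f_g} - e^{f_h} ) \leq Z(f)$.
Using this, and then concavity of the logarithm twice (with $m / \delta_y \leq 1$ and $|s_y| \leq 1$),
\begin{align*}
    \ell(y, f) - \ell(y, \tilde{f})
    &\geq \frac{\delta_y}{\pi_y} \log\Big( 1 + \frac{m}{\delta_y} \, r s_y \Big)
    \geq \frac{m}{\pi_y} \log( 1 + r s_y ) \\
    &\geq \frac{m}{\pi_y} \left[ \frac{1 + s_y}{2} \log(1 + r) + \frac{1 - s_y}{2} \log(1 - r) \right].
\end{align*}
Now $\E[1 / \pi_y] = L$, and $\E[s_y / \pi_y] = L \epsilon$ by~\eqref{eqn:ber}.
Taking expectations and using $R(\tilde{f}) \geq R^*$,
\[
    \frac{R(f) - R^*}{L m}
    \geq \frac{1 + \epsilon}{2} \log(1 + r) + \frac{1 - \epsilon}{2} \log(1 - r)
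    = \int_0^r \frac{\epsilon - u}{1 - u^2} \, du
    \geq \epsilon r - \frac{r^2}{2}.
\]
Letting $r \uparrow \epsilon$ proves the bound.

For the second claim, take $\XCal = [L]$ and $x = y \sim \pi$, so that $R^* = \BER^* = 0$.
Pick $j$ with $\delta_j = m$.
Let $f^{(n)}(x)$ assign the score $0$ to label $j$, the score $-1/n$ to label $x$ if $x \neq j$, and the score $-n$ to all other labels.
This scorer always predicts $j$, so its balanced error is $(L - 1)/L$.
On the other hand,
\[ R(f^{(n)}) \to \sum\nolimits_{y \neq j} \delta_y \log( 1 + m / \delta_y ) \leq (L - 1) \, m. \]
Any valid coefficient is thus at most $m L^2 / (L - 1) \leq 2 L m$.
\end{proof}

\end{document}
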